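# Personal module design: near-tight regret against a noise-free adaptive examiner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pilot attends $T$ simulator sessions of at most $m$ modules each, and the cost of a session is its expected lowest score. The true scores have a known Gaussian prior, the noise is Gaussian with known covariance, and all variances are at most $\sigma^2$. We compare a training policy with an ideal examiner, who takes $r$ adaptive rounds of $m$ exact linear measurements for free and then names a session. For every such prior, some policy has cumulative Bayesian regret $O(\sigma r^{7/4}m^{5/4}\sqrt{T\ln T})$ against the best examiner, whatever the number of modules. For $r\ge2$ we determine, up to logarithmic factors and for every horizon, the worst-case regret over priors and families of feasible sessions. For large $T$ the lower bound also holds when the feasible sessions are all the $m$-subsets. We do not claim that the policy is computationally efficient.

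## 1. Background

Simulator hours are scarce, so recurrent pilot training should concentrate on the modules where a pilot is weak. Anonymous (n.d.) formulates this as choosing $m$ out of $M$ modules to minimize the expected lowest score. That work adopts the correlated normal prior of Xie et al. (2016) and proposes an Expected Improvement (EI) rule. It also derives a regret bound of order $\sigma\sqrt{MmT\ln T}$ for a confidence-bound rule, following Kveton et al. (2015). Its motivation is personal training, but its design serves a whole population.

A personal design must learn one pilot's profile from that pilot's own sessions. Every session spent on diagnosis uses training time, and the catalogue of scenarios can be far larger than the number of sessions. Existing guarantees do not cover this situation in general.

- Semi-bandit bounds for extreme-value rewards grow like $\sqrt M$ (Chen et al. 2016, Merlis and Mannor 2019, Hu and Ghuge 2026).
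- General Gaussian process bounds depend on the maximum information gain (Srinivas et al. 2010), which can be of order $T$.
- Bounds close to $\sqrt T$ are known for linear models (Dong and Van Roy 2018), certain smooth priors (Scarlett 2018, Iwazaki 2025) and Brownian motion (Wang et al. 2020). Each uses the structure of its prior.
- Satisficing bounds (Russo and Van Roy 2022) are closest in spirit. They allow a benchmark weaker than the optimum, but require a bound on its information ratio.

We ask whether one property of the prior is enough. *If a short, noise-free, adaptive examination could find the pilot's weaknesses, can noisy training match it with regret of order $\sqrt T$?* Such an examination may branch into arbitrarily many different subspaces, so the problem need not be low-dimensional. We show that the answer is yes for every Gaussian prior, up to a logarithm, and we find the worst-case dependence on the length of the examination.

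## 2. Problem Formulation

Let $\mathcal X$ be a finite set of $M$ modules. The pilot's true scores are
$$\theta(x)=\mu(x)+b_x^\top g,\qquad g\sim\mathcal N(0,I),\qquad |b_x|\le\sigma .$$
This covers every Gaussian prior with variances at most $\sigma^2$. The feasible sessions form a nonempty family $\mathcal F$ of nonempty subsets of $\mathcal X$, each of size at most $m$.

Running $S\in\mathcal F$ reveals $\theta(x)+\xi(x)$ for $x\in S$. The noise $\xi\sim\mathcal N(0,\Lambda)$ is drawn afresh in each session, and $\Lambda(x,x)\le\sigma^2$. The prior, $\Lambda$ and the horizon $T$ are known. The cost of a session is
$$G(S,g)=\mathbb E_\xi\Big[\min_{x\in S}\{\theta(x)+\xi(x)\}\Big].$$
It is concave in $g$, and
$$|G(S,g)-G(S,g')|\le\max_{x\in S}|b_x^\top(g-g')|. \tag{1}$$

An *examiner* works in $r$ rounds. In each round it chooses $m$ linear combinations of the true scores, depending on earlier answers, and observes them exactly. It then names a session $S^*\in\mathcal F$. Running $r$ noise-free sessions is a special case. Let $V_r$ be the infimum of $\mathbb E\,G(S^*,g)$ over examiners.

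We may let examiners measure linear functionals of $g$, and we may add unused coordinates to $g$. The part of $g$ orthogonal to all $b_x$ acts as private randomness, which does not lower $V_r$.

A policy chooses sessions $S_1,\dots,S_T$ from past noisy scores. Its regret is
$$\mathrm{Reg}_r(T)=\mathbb E\sum_{i=1}^TG(S_i,g)-TV_r .$$
The examiner pays nothing for its measurements, while the policy pays for every session. Put
$$k=rm,\qquad H=rk^{5/2}=r^{7/2}m^{5/2},\qquad \rho=\min\big\{\sqrt k\,T,\ H^{1/3}T^{2/3},\ \sqrt{HT}\big\}.$$
The three terms are active for $T\le rk$, for $rk\le T\le H$ and for $T\ge H$, respectively. Below, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**THEOREM 1.** *Let $r,m\ge1$ and $T\ge3$.*

*(a) For every instance there is a policy with $\mathrm{Reg}_r(T)\le C\sigma\rho\sqrt{\ln T}$.*

*(b) If $r\ge2$, there is an instance, depending on $r,m,T$, on which every policy has $\mathrm{Reg}_r(T)\ge c\sigma\rho/(\ln T)^{1/4}$. Its feasible sessions are single modules.*

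*(c) If $r\ge2$ and $T\ge T_0(r,m)$, the bound in (b) also holds for an instance in which $\mathcal F$ consists of all $m$-subsets of $\mathcal X$.*

Part (a) converts any noise-free convergence rate into a bound on ordinary regret. Let $e_r=V_r-\mathbb E\min_{S\in\mathcal F}G(S,g)$. Choosing the best $r$ gives the following.

**COROLLARY 1.** *For every instance, some policy has Bayesian regret against the pilot's true optimal session at most*
$$\min_{r\ge1}\Big\{Te_r+C\sigma r^{7/4}m^{5/4}\sqrt{T\ln T}\Big\}.$$

For example, suppose $e_r=O(\sigma\exp(-r^\beta))$ for some $\beta>0$. Then the regret is at most $\sigma m^{5/4}\sqrt T$ times a polylogarithmic factor, with no other assumption on the correlations.

Section 3 describes the policy. Section 4 proves (b) and (c), and Section 5 proves (a).

## 3. Methodology

The policy keeps an incumbent session and repeatedly imitates an examiner that improves on it. Imitation to accuracy $\varepsilon$ takes about $\sigma^2rk^2/\varepsilon^2$ sessions. Alone, this gives regret of order $T^{2/3}$.

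The main step is to make these sessions cheap. We show that each costs only about $\sqrt k$ times the largest available expected improvement more than the incumbent. Accuracy $\varepsilon$ then has a total price of about $\sigma^2H/\varepsilon$.

### 3.1. Expected improvement of an examiner

Given any history, the posterior is Gaussian with variances at most $\sigma^2$. When working under a posterior we reuse the notation $\theta(x)=\mu(x)+b_x^\top g$, with $g$ standard normal.

Fix an incumbent $S_0$. For an $r$-round examiner $\pi$ that names $S_\pi$, define
$$\mathrm{EI}(\pi)=\mathbb E\big(G(S_0,g)-G(S_\pi,g)\big)^+,\qquad \gamma=\sup_\pi \mathrm{EI}(\pi). \tag{2}$$

Extend $\pi$ by two rounds that measure the true scores in $S_\pi$ and in $S_0$. Let $\hat S$ be whichever of these two sessions has the smaller cost. Then
$$\mathbb E\,G(\hat S,g)=\mathbb E\,G(S_0,g)-\mathrm{EI}(\pi). \tag{3}$$
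Draw an independent $\zeta\sim\mathcal N(0,\Lambda)$. Let the *witness* $X$ be the module minimizing $\theta(x)+\zeta(x)$ over $\hat S$, with ties broken in a fixed order.

Put $k'=(r+2)m\le3k$. By Gram–Schmidt and padding, we may assume that round $t$ observes $z_t=A_tg\in\mathbb R^m$, where $A_t$ depends on $z_{<t}$ and all $k'$ measurement vectors are orthonormal. Then $z=(z_1,\dots,z_{r+2})$ is standard normal. Write
$$h_t=\sum_{s\le t}A_s^\top z_s=\mathbb E[g\mid z_{\le t}],\qquad h=h_{r+2}.$$
For $x\in S_\pi\cup S_0$ we have $b_x^\top g=b_x^\top h$. So $\hat S$ is a function of $z$, and $X$ is a function of $(z,\zeta)$.

### 3.2. Imitation by rehearsals

We produce simulated answers $\hat z_1,\dots,\hat z_{r+2}$. A *stage-$t$ rehearsal* completes $\hat z_{\le t}$ with fresh standard normal answers, draws a fresh $\zeta$, and computes the resulting $(\hat S,X)$. This resembles the sampling rule of Thompson (1933), but it conditions on simulated answers.

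Let $\mathcal G_t$ be generated by $\hat z_{\le t}$ and the rehearsals drawn in rounds $1,\dots,t$ below. It does not include the raw scores. We track the joint law, given $\mathcal G_t$, of $g$ and an auxiliary vector $g_t$, starting from $g_0=g$. Given an integer $n\ge0$, round $t$ proceeds as follows.

1. Draw $n$ independent stage-$(t-1)$ rehearsals and run their sessions.
2. From each session keep the score of its witness. Add independent Gaussian noise to bring the noise variance to exactly $\sigma^2$. Call the resulting vector $O$.
3. Conditionally on $\mathcal G_{t-1}$ and the rehearsals, let $W=A_tg_{t-1}$, $U=W-\mathbb E[W\mid O]$ and $\Gamma=\mathrm{Cov}(U)$. Here $A_t$ is evaluated at $\hat z_{<t}$.
4. Draw an independent $U'\sim\mathcal N(0,\Gamma)$. With $\dagger$ denoting the pseudoinverse, set
$$\hat z_t=\mathbb E[W\mid O]+U',\qquad g_t=g_{t-1}+\mathrm{Cov}(g_{t-1},U)\,\Gamma^\dagger(U'-U).$$

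The policy never observes $g_t$, $W$ or $U$. It needs only their conditional laws, which are Gaussian by the proof of Lemma 5. The output is the session of a stage-$(r+2)$ rehearsal.

### 3.3. The policy

Let $\varepsilon_j=2^{-j}\sigma\sqrt{k'}$. For a large absolute constant $C_1$, set
$$\varepsilon=C_1\sigma\min\{(H/T)^{1/3},\ (H\ln T/T)^{1/2}\}. \tag{4}$$
Let $J\ge0$ be the first index with $\varepsilon_J\le\varepsilon$. The first incumbent minimizes $G(S,0)$ under the prior. Block $j=0,\dots,J-1$ has the fixed length
$$T_j=\lceil\sigma^2/\varepsilon_j^2\rceil+(r+2)\lfloor(16\sigma k'/\varepsilon_j)^2\rfloor$$
and consists of four steps.

1. Run the incumbent $\lceil\sigma^2/\varepsilon_j^2\rceil$ times.
2. Under the posterior given all scores so far, compute $\gamma$ and $\bar\gamma=\max\{\gamma,\varepsilon_j\}$. Choose $\pi$ with $\mathrm{EI}(\pi)\ge\gamma-\bar\gamma/8$.
3. Imitate $\pi$ with $n=\lfloor(16\sigma k'/\bar\gamma)^2\rfloor$.
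4. Run the old incumbent until the block ends. Then replace it by the output of step 3.

After the last block, the policy runs the incumbent until time $T$.

The choice in step 2 can be made measurable. Indeed, $\mathrm{EI}(\pi)$ is Lipschitz in the parameters $(\mu,b)$ uniformly in $\pi$, so $\pi$ can be selected on a countable grid of parameters.

## 4. Some special cases

This section constructs the hard instances. By scaling we take $\sigma=1$.

### 4.1. A binary tree

Attach an independent standard normal $g_w$ to each binary string $w$ of length less than $\ell$. For $x\in\{0,1\}^\ell$ let
$$Z(x)=\sum_{t=1}^{\ell}x_t\,g_{x_1\cdots x_{t-1}}.$$
The covariance of $Z(x)$ and $Z(q)$ is $\chi(x,q)$, the number of ones in the longest common prefix of $x$ and $q$. A *query* at $q$ returns $\eta Z(q)$ plus standard normal noise.

Noise-free search in related trees is studied by Addario-Berry and Maillard (2020). The encoding below adapts the idea of describing a target by a learner's updates (Ben-David et al. 2009).

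**LEMMA 1.** *There is an absolute $c_0>0$ such that, if $\eta^2N\le c_0\ell$, the output $\hat x$ of any procedure with at most $N$ queries satisfies $\mathbb E Z(\hat x)\ge-0.3\ell$.*

*Proof.* By symmetry it suffices to show $\mathbb EZ(\hat x)\le0.3\ell$. Put $\alpha=1/200$ and $c_0=\alpha^6/1200$.

A query lowers the trace of the posterior covariance of $g$ by at most $\eta^2\ell$. So the final posterior mean $\hat g$ satisfies $\mathbb E|\hat g|^2\le c_0\ell^2$, and $\mathbb EZ(\hat x)\le\ell\sqrt{c_0\ell}$. This settles $\ell<120$. Assume now that $\ell\ge120$.

**(a) Tilting.** Let $\lambda=1/5$ and $\beta=\lambda\eta$. Let $P_x$ be the law under which the answer at $q$ is shifted by $\beta\chi(x,q)$. Jensen's inequality and the Gaussian change of measure give
$$e^{\lambda\mathbb EZ(\hat x)}\le\sum_x\mathbb E\big[e^{\lambda Z(x)}\mathbb I\{\hat x=x\}\big]\le e^{\lambda^2\ell/2}\sum_xP_x(\hat x=x). \tag{5}$$
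To bound the last sum, condition on the unshifted $Z$ and on the procedure's randomness. The procedure is then deterministic, and its answers are effectively $\beta\chi(x,q_i)+\mathcal N(0,1)$.

**(b) Records.** Put $\tau=\alpha/\beta^2$. Given $x$ and the queries, we split time into epochs and maintain a prefix $w$ of $x$, initially empty.

Within an epoch, a string of length $|w|+D$, with $D\ge1$, becomes *popular* when at least $\tau/D^4$ queries of that epoch have begun with it. The epoch ends at the first query that makes a prefix of $x$ popular. Take the longest such prefix, of length $|w|+D$, and suppose it is the $j$th string of that length to become popular in the epoch. We record $(D,j)$ and replace $w$ by this prefix.

Strings of equal length are supported by disjoint sets of queries. So the full record $\omega=((D_1,j_1),\dots,(D_R,j_R))$ satisfies
$$\sum_lD_l\le\ell,\qquad\sum_lj_l/D_l^4\le N/\tau. \tag{6}$$

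Let $w_i$ be the prefix held after processing $q_i$. It can be computed from $\omega$ and $q_1,\dots,q_i$ without knowing $x$: in epoch $l$, wait for the $j_l$th popular string of the prescribed length. This rule defines $w_i^\omega$ for every query sequence.

Let $d_i=\chi(x,q_i)-\chi(w_i^\omega,q_i)$. We claim that, when $x$ has record $\omega$,
$$\sum_id_i^2\le3\tau(R+1). \tag{7}$$
Note that $d_i\ge0$, and $d_i$ is at most the number of positions by which the common prefix of $x$ and $q_i$ extends beyond $w_i$.

Among the queries of an epoch other than the one that ends it, fewer than $\tau/D^4$ have $d_i\ge D$. They contribute at most $\tau\sum_D(2D-1)/D^4<2\tau$.

Suppose the ending query has $d_i>0$, and let it agree with $x$ for $D'$ positions beyond the old prefix. That longer prefix has been queried but is not popular, so $1<\tau/D'^4$. Hence $d_i^2\le D'^2<\tau$. There are at most $R+1$ epochs, so (7) follows.

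**(c) Change of measure.** Let $Q_\omega$ be the law with answers $\beta\chi(w_i^\omega,q_i)+e_i$, where the $e_i$ are standard normal. It does not depend on $x$. Let $E$ be the event that $\hat x=x$ and $x$ has record $\omega$. The likelihood ratio is
$$dP_x/dQ_\omega=\exp(Y-v/2),\qquad Y=\beta\sum_id_ie_i,\qquad v=\beta^2\sum_id_i^2.$$
The $d_i$ are bounded and predictable, so $\exp(Y/\alpha-v/(2\alpha^2))$ has mean one under $Q_\omega$. On $E$ we have $v\le3\alpha(R+1)$ by (7). Hölder's inequality gives
$$P_x(E)\le Q_\omega(\hat x=x)^{1-\alpha}e^{3(R+1)/2}.$$
The sum of these bounds over $x$ is at most $2^{\alpha\ell}5^{R+1}$.

**(d) Counting.** Put $B=300/\alpha^5$. Then
$$\sum_{D,j\ge1}e^{-\alpha D-Bj/D^4}\le B^{-1}\sum_{D\ge1}D^4e^{-\alpha D}\le\frac{30}{B\alpha^5}=\frac1{10}.$$
Summing over all records that satisfy (6), we obtain
$$\sum_xP_x(\hat x=x)\le2^{\alpha\ell}\cdot5e^{\alpha\ell+BN/\tau}\sum_{R\ge0}2^{-R}\le10\exp\big(2\alpha\ell+300\beta^2N/\alpha^6\big).$$
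By (5), $\mathbb EZ(\hat x)\le\ell/10+5\ln10+\ell/20+\ell/20\le0.3\ell$. ∎

### 4.2. Several trees with a cube at each site

Let $r\ge2$, $\ell=\lceil r/2\rceil$ and $d=(r-\ell)m$. Then $\ell m\ge k/2$ and $d\ge k/3$.

A *site* is a tuple $x=(x^1,\dots,x^m)$ of strings of length $\ell$. Let $Z(x)=\sum_jZ_j(x^j)$ for $m$ independent trees. Apply Lemma 1 to each tree conditionally on the others. It shows that any procedure with at most $N=c_0\ell/\eta^2$ queries to $\eta Z$ has
$$\mathbb EZ(\hat x)\ge-0.3\ell m. \tag{8}$$

The modules are pairs $(x,u)$, where $x$ is a site and $u\in\{\pm d^{-1/2}\}^d$. Their true scores are
$$\theta(x,u)=\eta Z(x)+a\,w_x+a\,u^\top v_x .$$
Here $w_x\sim\mathcal N(0,1)$ and $v_x\sim\mathcal N(0,I_d)$ are independent of each other, across sites, and of $Z$. Also $a=n_0^{-1/2}$ for an integer $n_0\ge4$. Sessions are single modules with unit noise variance. The variance bound holds if $\eta^2k\le1/2$.

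An examiner can descend all $m$ trees in $\ell$ rounds, choosing the bit $1$ exactly when the current node variable is negative. It can then measure $v_x$ and choose the best $u$. With $\beta_d=\sqrt{2d/\pi}$, this gives
$$V_r\le-\eta\ell m/\sqrt{2\pi}-a\beta_d. \tag{9}$$

Fix a policy, with runs $(x_i,u_i)$. Call a run *fresh* if it is among the first $n_0$ runs at its site. Let $F$ be the number of fresh runs, and let $P=\Pr[F>N/2]$. The next two lemmas show that learning $Z$ requires many fresh runs, and that fresh runs are expensive.

**LEMMA 2.** $\ \mathbb E\sum_iZ(x_i)\ge-(0.3+C\sqrt P)\,\ell mT$.

*Proof.* We simulate the policy using at most $2F$ queries to $\eta Z$. Draw the $v_x$ privately. It remains to generate, at each site, unit-noise observations $y_1,y_2,\dots$ of $Q=\eta Z(x)+aw_x$.

Given $Z$ and $y_1,\dots,y_i$, the variable $Q$ is normal with
$$\text{mean }\ \frac{n_0\,\eta Z(x)+y_1+\dots+y_i}{n_0+i}\qquad\text{and variance }\ \frac1{n_0+i}.$$
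The observation $y_{i+1}$ has the same mean and variance greater than one. For $i<n_0$, replace $\eta Z(x)$ in this mean by one new query. This introduces variance at most one, and private noise supplies the rest.

When $i=n_0$, replace $\eta Z(x)$ by the average of $n_0$ new queries. This introduces variance $1/(4n_0)\le1/(2n_0)$, so we can generate $Q$ itself with its exact conditional law. Later runs at this site need no queries.

If $F$ is about to exceed $N/2$, stop and output the all-zero site, where $Z=0$. Otherwise output $x_i$ for a uniformly random $i\le T$. By (8),
$$\mathbb E\Big[\mathbb I\{F\le N/2\}\sum_iZ(x_i)\Big]\ge-0.3\ell mT.$$
There are $2^{\ell m}$ sites, and $Z$ has variance at most $\ell m$ at each. So $\mathbb E\max_xZ(x)^2\le C(\ell m)^2$. Cauchy–Schwarz now bounds the contribution of $\{F>N/2\}$. ∎

**LEMMA 3.** $\ \mathbb E\sum_i(w_{x_i}+u_i^\top v_{x_i})\ge-\beta_d(T-\mathbb EF)-CT\sqrt{\ln T}$.

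*Proof.* List the sites in order of first visit, and pad the list to length $T$ with independent dummy sites. Their pairs $(w,v)$ are independent standard normal vectors.

The function $\|v\|_1/\sqrt d$ is 1-Lipschitz with mean $\beta_d$. By Gaussian concentration, the expected maxima over the list of $|w|$ and of $(\|v\|_1/\sqrt d-\beta_d)^+$ are at most $C\sqrt{\ln T}$. This handles all terms $w_{x_i}$, and the terms $u_i^\top v_{x_i}$ of runs that are not fresh.

For fresh runs, condition on $Z$ and all $w_x$. The $v_x$ remain independent Gaussians under the posterior. Freshness is known before a run, so we may replace $v_{x_i}$ by its current posterior mean.

Let $Y_{j,l}$ be the posterior mean at the $j$th listed site after $l$ runs there, held constant once its runs stop. Each run adds $e\,\phi$, where $e$ is conditionally standard normal and $\phi$ is predictable with $|\phi|\le a$. For $0<2\lambda a^2<1$, a Gaussian integral gives
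$$\mathbb E_e\exp(\lambda|Y+e\phi|^2)\le(1-2\lambda a^2)^{-1/2}\exp\Big(\frac{\lambda|Y|^2}{1-2\lambda a^2}\Big).$$
Iterating from $\lambda=1/4$ yields $\mathbb E\exp(|Y_{j,l}|^2/4)\le(1-la^2/2)^{-1/2}\le\sqrt2$ for $l\le n_0$.

There are at most $T^2$ pairs with $j\le T$ and $l<\min\{n_0,T\}$. So the expected maximum of $|Y_{j,l}|$ over them is at most $C\sqrt{\ln T}$. Since $|u_i|=1$, the fresh runs contribute at least $-CT\sqrt{\ln T}$. ∎

*Proof of Theorem 1(b).* Combine (9) with Lemmas 2 and 3. Use $1/\sqrt{2\pi}>0.39$, $\mathbb EF\ge PN/2$ and $C\sqrt P\le0.03+C'P$. Writing $\eta=\epsilon/k$, we get
$$\mathrm{Reg}_r(T)\ge0.03\,\epsilon T-CaT\sqrt{\ln T}+P\Big(\frac{c\,aH}{\epsilon^2}-C\epsilon T\Big). \tag{10}$$

Choose $n_0=\lceil\max\{4,C_2\ln T/\epsilon^2\}\rceil$. For a large absolute $C_2$, the term $CaT\sqrt{\ln T}$ is at most $0.01\epsilon T$. Also $a\ge c\min\{1,\epsilon/\sqrt{\ln T}\}$. Now take
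$$\epsilon=c_2\min\big\{\sqrt k,\ (H/T)^{1/3},\ (H/T)^{1/2}(\ln T)^{-1/4}\big\}.$$
For a small absolute $c_2$, we have $\eta^2k\le1/2$ and the bracket in (10) is nonnegative. Hence $\mathrm{Reg}_r(T)\ge0.02\,\epsilon T\ge c\rho/(\ln T)^{1/4}$. ∎

### 4.3. Unrestricted sessions

*Proof of Theorem 1(c).* For $m=1$ this is part (b). Let $m\ge2$, and call the modules of Section 4.2 *active*. Give them the noise $\sqrt{1-\upsilon^2}\,e_0+\upsilon e_{x,u}$, where the $e$'s are independent standard normals.

Add $m-1$ *anchor* modules with a common known true score and independent unit noise. Every $m$-subset contains an active module. Call a session *regular* if it contains exactly one.

A regular session whose active module has true score $y$ costs $f(y)$. Here $f$ is concave, $|f''|\le1$, and $p=f'(0)$ is the probability that the active module scores lowest when $y=0$. Choose the anchors' true score so large that $p\ge1/2$.

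Suppose all active true scores are zero. At $\upsilon=0$ an irregular session costs strictly more than $f(0)$, because it trades anchors for duplicates. By continuity we can fix $\upsilon>0$ and $\Delta>0$, depending only on $m$, such that it costs at least $f(0)+\Delta$. In general, with $\Theta=\max|\theta(x,u)|$, an irregular session therefore costs at least $f(0)+\Delta-\Theta$.

A regular session can be simulated by one run of the instance in Section 4.2. An irregular one can be simulated by between $1$ and $q=m\lceil\upsilon^{-2}\rceil$ runs, by averaging and adding noise. So a session policy yields a single-module policy, of which we keep the first $T$ runs.

Suppose there are $B$ irregular sessions. The sum of true scores over the kept runs differs from the sum over regular sessions by at most $2qB\Theta$. The total session cost is therefore at least
$$Tf(0)+p\sum_{\text{kept runs}}\theta-T\Theta^2+B(\Delta-3q\Theta).$$
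We have $B\le T$ and $\Delta-3q\Theta\ge-9q^2\Theta^2/(4\Delta)$. By concavity of $f$, the new benchmark is at most $f(0)+pV_r$, where $V_r$ is the benchmark of Section 4.2.

So the regret is at least $p$ times the bound in (b), minus $C(m)\,T\,\mathbb E\Theta^2$. The number of modules depends only on $r$ and $m$, and $\eta,a\le\sqrt{H/T}$. Hence $T\,\mathbb E\Theta^2$ stays bounded as $T\to\infty$, while the bound in (b) diverges. ∎

## 5. Convergence analysis

We first bound the error of imitation, then the cost of rehearsals, and finally sum over blocks. The first lemma is a leave-one-out argument of the kind used for leverage scores (Cohen et al. 2015).

**LEMMA 4.** *Let $(\theta,W)$ be jointly Gaussian, with $W\in\mathbb R^m$ and $\mathrm{Var}\,\theta(x)\le\sigma^2$. Draw modules $x_1,\dots,x_{n+1}$ i.i.d. from any distribution, independently of $(\theta,W)$. Let $O$ consist of the scores of the first $n$, with independent $\mathcal N(0,\sigma^2)$ noise. Then, on average over the modules,*
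$$\mathbb E\big[\mathrm{Var}(\theta(x_{n+1})\mid O)-\mathrm{Var}(\theta(x_{n+1})\mid O,W)\big]\le\frac{4\sigma^2m}{n+1}.$$

*Proof.* Fix the modules and add a noisy score for $x_{n+1}$. Let $\Sigma$ be the covariance of the $n+1$ scores, and $\Sigma'$ their covariance given $W$. Then $\sigma^2I\preceq\Sigma'\preceq\Sigma$, and $\Sigma-\Sigma'$ has rank at most $m$. So $D=\Sigma'^{-1}-\Sigma^{-1}$ has rank at most $m$ and satisfies $0\preceq D\preceq\sigma^{-2}I$.

The variance of score $j$ given the other scores is $v_j=1/(\Sigma^{-1})_{jj}\le2\sigma^2$. Given $W$ as well, it is $v_j'=1/(\Sigma'^{-1})_{jj}\le v_j$. Therefore
$$\sum_j(v_j-v_j')=\sum_jv_jv_j'D_{jj}\le4\sigma^4\operatorname{tr}D\le4\sigma^2m.$$
The difference in the lemma equals $v_{n+1}-v'_{n+1}$, and the modules are exchangeable. ∎

In the next two lemmas, fix a posterior, an incumbent $S_0$ and an examiner $\pi$. In the ideal experiment of Section 3.1, define
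$$\Delta_t=-\mathbb E\big[b_X^\top(h-h_t)\big].$$
In particular, $\Delta_{r+2}=0$.

**LEMMA 5.** *For $0\le t\le r+2$, the session $\tilde S$ of a stage-$t$ rehearsal satisfies*
$$\mathbb E\,G(\tilde S,g)\le\mathbb E\,G(S_0,g)-\mathrm{EI}(\pi)+\Delta_t+\frac{2\sigma k'}{\sqrt{n+1}}.$$

*Proof.* **(a) The conditional laws.** We show by induction that, given $\mathcal G_s$:

- $(g,g_s)$ is jointly Gaussian and $\mathrm{Cov}(g)\preceq I$;
- $g_s$ has the law of a standard normal vector conditioned on giving the examiner the answers $\hat z_{\le s}$.

This holds for $s=0$. In round $s$, condition on $\mathcal G_{s-1}$ and on the new rehearsals. These rehearsals are conditionally independent of $(g,g_{s-1})$, so all variables in steps 2–4 of Section 3.2 are jointly Gaussian.

Put $B=\mathrm{Cov}(g,U)\Gamma^\dagger$ and $\tilde g=g+B(U'-U)$. The vector $U$ is independent of $O$ and of the residuals of $g$ and $g_{s-1}$ after regression on $U$, jointly. Replacing $U$ by $U'$ therefore gives
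$$(\tilde g,g_s,O,U')\overset{d}{=}(g,g_{s-1},O,U),\quad\text{and the left side is independent of }U. \tag{11}$$
Thus $g_s$ has the law of $g_{s-1}$, and $A_sg_s=\hat z_s$ almost surely. In particular $\hat z_s$ is conditionally standard normal. Conditioning on $\hat z_s$ completes the induction.

**(b) One round of error.** For a vector $y$, define a random module $X(y)$ as follows. Run the examiner on $y$ for $t$ rounds, complete the answers with fresh normals, and draw the witness. Put $\Psi_s=\mathbb E[b_{X(g_s)}^\top g]$ for $s\le t$.

Fix $1\le s\le t$ and condition as in (a). By (11), $b_{X(g_{s-1})}^\top g$ and $b_{X(g_s)}^\top\tilde g$ have the same mean. Also $U$ is centered and independent of $X(g_s)$. So the conditional contribution to $\Psi_s-\Psi_{s-1}$ is
$$\mathbb E\big[b_{X(g_s)}^\top B(U-U')\big]=-\mathbb E\big[b_{X(g_s)}^\top BU'\big].$$
By Cauchy–Schwarz this is at most $\big(m\sum_xp(x)\,b_x^\top B\Gamma B^\top b_x\big)^{1/2}$, where $p$ is the conditional law of $X(g_s)$.

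By (a), $p$ is exactly the law from which the witnesses of round $s$ were drawn. Moreover,
$$b_x^\top B\Gamma B^\top b_x=\mathrm{Var}(\theta(x)\mid O)-\mathrm{Var}(\theta(x)\mid O,W).$$
Lemma 4 and Jensen's inequality give $\Psi_s-\Psi_{s-1}\le2\sigma m/\sqrt{n+1}$.

**(c) The cost.** Let $(\tilde S,\tilde X,\tilde\zeta)$ be a stage-$t$ rehearsal. By (a) it has the same marginal law as $(\hat S,X,\zeta)$. We also have $\Psi_t=\mathbb E[b_{\tilde X}^\top g]$ and $\Psi_0=\mathbb E[b_X^\top h_t]$.

Since $\tilde\zeta$ is independent of $(\tilde S,g)$ and $\tilde X\in\tilde S$,
$$\mathbb E\,G(\tilde S,g)\le\mathbb E\big[\mu(\tilde X)+\tilde\zeta(\tilde X)\big]+\Psi_t\le\mathbb E\big[\mu(X)+\zeta(X)+b_X^\top h_t\big]+\frac{2\sigma k'}{\sqrt{n+1}}.$$
The last expectation equals $\mathbb E\,G(\hat S,g)+\Delta_t$. Now apply (3). ∎

The next lemma is the reason the regret grows like $\sqrt T$. If $\Delta_t$ were much larger than $\gamma$, an examiner that slightly shrinks its later answers would have expected improvement above $\gamma$.

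**LEMMA 6.** *Let $L\ge1$, $K=\sqrt{k'L}+L$ and $s_0=\max_{x\in S_0}|b_x|$. For $0\le t\le r+1$,*
$$\Delta_t\le\min\Big\{\sigma\sqrt{k'},\ \ 56K\gamma+\sqrt{k'}\big(s_0+2\sigma e^{-L/2}\big)\Big\}.$$

*Proof.* Put $u=h-h_t$ and $\kappa=(r+2-t)m$. Then $|u|^2=|z_{>t}|^2$ is chi-squared with $\kappa\le k'$ degrees of freedom. This gives the first bound.

Let $\delta=1/K$. For $\lambda\ge0$ define the following function of the answers:
$$\Phi_\lambda(z)=\big(G(S_0,h+\lambda u)-G(S_\pi,h+\lambda u)\big)^+.$$

**(a) A pointwise bound.** Evaluating the minimum at the witness gives
$$G(\hat S,h+\delta u)\le G(\hat S,h)+\delta\,\mathbb E_\zeta[b_X^\top u].$$
By the choice of $\hat S$ and by (1),
$$G(\hat S,h)\le G(S_0,h)\le G(S_0,h+\delta u)+\delta s_0|u|.$$
Since $\hat S\in\{S_0,S_\pi\}$, it follows that
$$-\mathbb E_\zeta[b_X^\top u]\le K\Phi_\delta(z)+s_0|u|. \tag{12}$$

**(b) A competing examiner.** Consider the examiner that follows $\pi$, but divides every answer after round $t$ by $1+\delta$ before passing it to $\pi$. Extend it by the two extra rounds in the same way.

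Its measurement vectors are orthonormal, so its raw answers are standard normal. The vector $z$ that it passes on therefore has a law $Q$ with independent centered normal coordinates. The last $\kappa$ have variance $(1+\delta)^{-2}$, and the others have variance one.

The projection of $g$ onto the measured subspace is $h(z)+\delta u(z)$. This subspace contains $b_x$ for every $x\in S_\pi(z)\cup S_0$. The named session $S_\pi(z)$ uses only the first $r$ rounds. Hence this examiner is admissible in (2), and its expected improvement is
$$\mathbb E_Q\Phi_\delta\le\gamma. \tag{13}$$

**(c) Change of measure.** Let $P$ be the standard normal law of $z$, and let $E=\{|z_{>t}|^2\le\kappa+2K\}$. By Lemma 1 of Laurent and Massart (2000), a chi-squared variable with $\kappa$ degrees of freedom exceeds $\kappa+2\sqrt{\kappa L}+2L$ with probability at most $e^{-L}$. So $P(E^c)\le e^{-L}$.

On $E$, using $\ln(1+\delta)\ge\delta-\delta^2/2$,
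$$\ln\frac{dP}{dQ}=-\kappa\ln(1+\delta)+\Big(\delta+\frac{\delta^2}2\Big)|z_{>t}|^2\le\kappa\delta^2+2+\delta\le4.$$
Thus $\mathbb E_P[\Phi_\delta\mathbb I_E]\le e^4\gamma$ by (13).

By (1), $\Phi_\delta\le\Phi_0+2\sigma\delta|u|$. Also $\mathbb E_P\Phi_0=\mathrm{EI}(\pi)\le\gamma$. Cauchy–Schwarz gives
$$\mathbb E_P[\Phi_\delta\mathbb I_{E^c}]\le\gamma+2\sigma\delta\sqrt{k'}e^{-L/2}.$$
Take expectations in (12) and use $e^4+1<56$. ∎

**LEMMA 7.** *The incumbent $S^{(j)}$ after $j$ blocks satisfies $\mathbb E\,G(S^{(j)},g)\le V_r+\varepsilon_j$.*

*Proof.* Fix any examiner for the original prior, with output $S^*$. It suffices to show that $d_j=\mathbb E[G(S^{(j)},g)-G(S^*,g)]\le\varepsilon_j$.

For $j=0$, let this examiner also measure the true scores in $S^*$. Let $h$ be the projection of $g$ onto its measurements. Then
$$G(S^*,g)=G(S^*,h)\ge G(S^{(0)},0)-\sigma|h|.$$
Concavity gives $\mathbb E\,G(S^{(0)},g)\le G(S^{(0)},0)$. So $d_0\le\sigma\sqrt{k'}=\varepsilon_0$.

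In block $j$, let $D$ be the conditional expectation of $G(S^{(j)},g)-G(S^*,g)$ at step 2. The fixed examiner is also an examiner under the posterior, so $D\le\gamma$.

The choice of $n$ makes the last term in Lemma 5 at most $\bar\gamma/8$. By that lemma with $t=r+2$, the corresponding conditional expectation for the new incumbent is at most
$$D-\gamma+\frac{\bar\gamma}4\le D-\frac{3\gamma}4+\frac{\varepsilon_j}4\le\frac{D+\varepsilon_j}4.$$
Hence $d_{j+1}\le(d_j+\varepsilon_j)/4\le\varepsilon_{j+1}$. ∎

*Proof of Theorem 1(a).* If $\varepsilon\ge\varepsilon_0$, there are no blocks, and Lemma 7 gives regret at most $\varepsilon_0T$. Assume $\varepsilon<\varepsilon_0$.

**(a) The blocks fit in the horizon.** Since $\varepsilon_j\le\sigma\sqrt{3k}$, we have $T_j\le C\sigma^2rk^2/\varepsilon_j^2$. Define
$$\psi(y)=H\min\{\sigma^2\ln T/y,\ \sigma^3/y^2\}.$$
For $y\le\varepsilon_0$ we have $\sigma^2rk^2/y\le\sqrt3\,\psi(y)$. By (4), $\psi(\varepsilon)\le\varepsilon T/C_1^2$. Therefore
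$$\sum_{j<J}T_j\le C\sigma^2rk^2/\varepsilon^2\le C\psi(\varepsilon)/\varepsilon\le T$$
when $C_1$ is large enough.

**(b) The regret of one block.** Running the incumbent throughout block $j$ would contribute at most $T_j\varepsilon_j\le C\psi(\varepsilon_j)$, by Lemma 7. It remains to add the excess cost of the rehearsals over the incumbent.

Condition on the history at step 2. The number of rehearsal sessions is then fixed, and is at most $C\sigma^2rk^2/\bar\gamma^2$. Step 1 ensures $s_0\le\varepsilon_j$. Take $L=2\ln T$, so that $\sigma e^{-L/2}=\sigma/T\le\varepsilon<\varepsilon_j$.

By Lemmas 5 and 6, the expected excess of each rehearsal is at most
$$\min\{\sigma\sqrt{k'},\ 59K\bar\gamma\}+\bar\gamma/8,\qquad\text{where }K\le C\sqrt k\ln T.$$
The total excess is therefore at most
$$C\psi(\bar\gamma)+C\sigma^2rk^2/\bar\gamma\le C\psi(\varepsilon_j),$$
because $\bar\gamma\ge\varepsilon_j$.

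**(c) Summation.** We have $\psi(2y)\le\psi(y)/2$. So all blocks together contribute at most $C\psi(\varepsilon)\le C\varepsilon T$. The sessions after the last block contribute at most $\varepsilon T$, by Lemma 7.

In all cases,
$$\mathrm{Reg}_r(T)\le CT\min\{\varepsilon_0,\varepsilon\}\le C\sigma\min\big\{\sqrt k\,T,\ H^{1/3}T^{2/3},\ \sqrt{HT\ln T}\big\}.$$
This proves part (a) and completes the proof of Theorem 1. ∎

## References

Addario-Berry L, Maillard P (2020) The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning* 2(1):77–101.

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *Proc. COLT*.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *Proc. NeurIPS*.

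Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *Proc. ITCS*.

Dong S, Van Roy B (2018) An information-theoretic analysis for Thompson sampling with many actions. *Proc. NeurIPS*.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Iwazaki S (2025) Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *Proc. AISTATS*.

Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5):1302–1338.

Merlis N, Mannor S (2019) Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *Proc. COLT*.

Russo D, Van Roy B (2022) Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research* 47(4). arXiv:1803.02855.

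Scarlett J (2018) Tight regret bounds for Bayesian optimization in one dimension. *Proc. ICML*.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. ICML*.

Thompson WR (1933) On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25:285–294.

Wang Z, Tan VYF, Scarlett J (2020) Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327.

Xie J, Frazier PI, Chick SE (2016) Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* 64(2):542–559.
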